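# Nonparametric multi-product dynamic pricing with limited price changes per product: the minimax value of simultaneous perturbation

Claude

*Autonomous unpublished manuscript*

**Keywords:** Dynamic pricing with demand learning; Limited price changes; Simultaneous perturbation stochastic approximation (SPSA); Minimax regret; Menu costs

## Abstract

A seller prices $d$ products for $T$ periods under unknown stationary demand, observes revenue with noise variance at most $\sigma^2$, and may change each price at most $m$ times. We assume unlimited inventory, bounded prices, and a revenue function that has a Lipschitz gradient and is strongly concave about an interior optimum, with known constants. Once $m$ exceeds a constant multiple of $\log(2T)$, we show that the minimax regret is
$$\Theta\Big(\min\Big\{dT,\ d^2+\sigma d\sqrt{T(1+d/m)}\Big\}\Big).$$
On long horizons, the unrestricted optimal regret therefore requires a number of changes per product that is linear in the number of products. We also find the rates for smoother revenue and for linear demand, which reveal a polynomial gap between parametric and nonparametric pricing. The upper bounds are attained by perturbing random groups of products. The lower bounds hold for all adaptive policies and, under independent Gaussian demand shocks, persist when every product's sales are observed. We also give matching bounds under a cap on price changes per period and under menu costs.

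## 1. Introduction

A seller who does not know demand has to move prices to learn it, and price changes are paid for item by item. Levy, Bergen, Dutta, and Venable (1997) measure these costs in supermarkets. Cheung, Simchi-Levi, and Wang (2017) describe an online seller that limits how often the price of an offer may change. With a large catalog, the natural restriction is a limit on the number of changes *per product*.

Two stochastic approximation policies have been proposed for nonparametric multi-product pricing. The Kiefer–Wolfowitz (KW) policy of Hong, Li, and Luo (2020) perturbs one price at a time. The policy of Yang, Zhang, Hu, and Hu (2024), based on the SPSA method of Spall (1992), perturbs all prices at once. Yang et al. (2024, Remark 3) compare the number of periods that the two policies use to reach mean-squared error (MSE) $\varepsilon$, and report $O(d^3/\varepsilon^2)$ for KW and $O(d^2/\varepsilon^2)$ for SPSA.

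This is a comparison of two upper bounds, and the better one comes from a policy that changes every price in every period. It leaves open whether so much repricing is needed, or whether a better policy could learn equally fast with a few changes per product.

We answer this question by determining the trade-off between regret and repricing. It is governed by
$$v=\frac{\sigma^2 d}{mT}.$$
Suppose that the concavity and smoothness conditions of Section 4 hold, that $v\le 1$, and that $m$ exceeds a constant multiple of $\log(2T)$. Up to constants, and capped at one, the minimax loss per product and period is then $d/T+\sigma/\sqrt T$ plus the following term.

| Revenue class | Additional loss |
|---|---|
| Lipschitz gradient | $v^{1/2}$ |
| Also bounded own-price third derivatives | $v^{2/3}$ |
| Linear demand | $v\log^2(e+1/v)$ |

Our contributions, all under these conditions, are as follows.

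- We prove matching upper and lower bounds in $d$, $T$, $m$ and $\sigma$, with no logarithmic gap. In the first class, the unrestricted regret $\sigma d\sqrt T$ is attainable on long horizons exactly when $m$ is at least of order $d+\log(T/\sigma^2)$.
- We separate parametric from nonparametric pricing. Without a limit on price changes, the two have the same minimax regret. With a limit $m<d$ and a long horizon, their regrets differ by a factor of order $\sqrt{d/m}$.
- We bound the information in any adaptive sequence of experiments by the number of individual price changes that it contains. Suppose each product has an independent Gaussian demand shock of fixed size. Then no policy has vanishing average loss unless $mT/d^2\to\infty$, even if demand is linear and all sales are observed.
- For the first class, we determine the minimax loss when at most $k$ prices may change per period, and when each change has a fixed cost.

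Section 2 reviews related work. Section 3 presents the model and the policy, and Section 4 gives the regret bounds. Section 5 contains three extensions, and Section 6 concludes. Proofs are in the appendices.

## 2. Related literature

Without a limit on price changes, our problem is one of noisy zeroth-order optimization. For smooth, strongly concave objectives and unit noise, the optimal regret is of order $d\sqrt T$ (Agarwal, Dekel, & Xiao, 2010; Akhavan, Pontil, & Tsybakov, 2020; Shamir, 2013). Higher smoothness has been studied from Polyak and Tsybakov (1990) to Loginov et al. (2026). In pricing, the dependence on the number of products is examined by Mueller, Syrgkanis, and Taddy (2019), Keskin, Simchi-Levi, and Talwai (2021), and Miao and Wang (2024). These papers do not restrict how often an individual coordinate may change.

The closest work concerns limited price experimentation. Cheung et al. (2017) treat one product and finitely many demand hypotheses, and Perakis and Singhvi (2024) treat one product with nonparametric demand. Simchi-Levi and Xu (2019) study switching budgets for finitely many arms, and Simchi-Levi, Xu, and Zhao (2019) count switches among finitely many price vectors under inventory constraints. Limits on which prices may change have been considered for known demand (Chen, Jasin, & Duenyas, 2016; Zhu, He, & Tawarmalani, 2026). The cost of changing factor levels is also a classical concern in experimental design (Daniel, 1973; Draper & Stoneman, 1968). We know of no earlier minimax analysis of how a per-product limit interacts with the number of products.

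Several of our tools are borrowed:

- The random grouping is the CountSketch design of Charikar, Chen, and Farach-Colton (2002), and is related to group screening (Watson, 1961).
- Concentration and Poincaré inequalities were applied to gradient estimators by Shamir (2017) and by Akhavan, Chzhen, Pontil, and Tsybakov (2024).
- Our hard instances adapt the uninformative price of Broder and Rusmevichientong (2012), the coordinatewise bumps of Shamir (2013) and Akhavan et al. (2020), and the nested constructions of Nemirovski and Yudin (1983).
- Bounding information by a log-determinant through a Gaussian mixture is standard (e.g., Kakade & Ng, 2004).

The main new steps are a bound on that determinant in terms of individual price changes, and an error bound for sparse perturbations that is sharp enough to match it.

## 3. Grouped SPSA pricing policy for dynamic pricing with limited price changes

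### 3.1. Basic model

In period $t=1,\dots,T$, the seller posts a price vector $p_t\in\mathcal P=[1,5]^d$ and observes the revenue
$$F_t=f(p_t)+e_t .$$
The expected revenue function $f$ is unknown, and $e_t$ is noise. Inventory is unlimited. The endpoints of the box are chosen for convenience. Product-level sales data are considered in Section 5.1.

A policy $\Psi$ selects $p_t$ from past observations and its own random draws. Its regret is
$$R(T,\Psi)=\mathsf E\sum_{t=1}^T\big(f(p^*)-f(p_t)\big),$$
where $p^*$ maximizes $f$. The number of individual price changes up to period $t$ is
$$N_t=\sum_{r=2}^t\sum_{i=1}^d \mathbb 1\{p_{r,i}\ne p_{r-1,i}\}.$$

Let $m\ge1$ be a real number. A policy is **$m$-limited** if, on every sample path, no price changes more than $m$ times. It is **$m$-limited on average** if $\mathsf EN_T\le md$ on every instance under consideration. Our upper bounds meet the first requirement, and our lower bounds assume only the second.

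### 3.2. Algorithm description

Neither classical design uses a small budget well. If all prices are perturbed together, the budget pays for only about $m$ directions, which cannot determine a gradient in $d\gg m$ dimensions. If one price is perturbed at a time, each product is under test for only a fraction $1/d$ of the horizon. Its perturbation must then be large, and the finite difference is biased.

Our policy perturbs random groups of products and holds each perturbation for many periods. The budget determines the group size. Stages are numbered downwards, so stage 1 is the last.

**Grouped SPSA pricing policy: $\Psi^{\mathrm G}$**

**Step 0: Initialization**

Choose a number of stages $J\ge0$ and a step size $a$. For each stage $j$, choose a number of rounds $s_j$, a number of groups $B_j$, a holding time $\tau_j$ and a perturbation size $c_j\in(0,1]$. Put $j=J$ and $x_J=(3,\dots,3)$. If $J=0$, post $x_0$ throughout.

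**Step 1: Price Experimentation**

For each round $r=1,\dots,s_j$:

- Independently for each product $i$, draw a uniform group $b(r,i)\in\{1,\dots,B_j\}$ and an independent uniform sign $\xi_{r,i}$.
- For $b=1,\dots,B_j$, let $\Delta_{r,b}$ have entries $\xi_{r,i}\mathbb 1\{b(r,i)=b\}$. Post $x_j+c_j\Delta_{r,b}$ for $\tau_j$ periods, and then $x_j-c_j\Delta_{r,b}$ for $\tau_j$ periods. Record the two average revenues $\bar F^+_{r,b}$ and $\bar F^-_{r,b}$.

**Step 2: Price Updating**

With $\Pi$ denoting Euclidean projection onto $[2,4]^d$, compute
$$\hat g_i=\frac1{s_j}\sum_{r=1}^{s_j}\xi_{r,i}\,\frac{\bar F^+_{r,b(r,i)}-\bar F^-_{r,b(r,i)}}{2c_j},\qquad x_{j-1}=\Pi(x_j+a\hat g).\tag{1}$$
Decrease $j$ by one. If $j\ge1$, return to Step 1. Otherwise post $x_0$ for the rest of the horizon.

All posted prices lie in $\mathcal P$. Each price changes at most three times per round and once per update.

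## 4. Finite-time regret analysis

Fix constants $0<K\le1$ and $L\ge3$. The letter $C$ denotes a positive constant that depends only on $K$ and $L$ and may change from line to line. We write $x\lesssim y$ for $x\le Cy$, and $x\asymp y$ if $x\lesssim y\lesssim x$. Norms are Euclidean unless indicated.

**Assumptions.**

**A1 (Concavity and Smoothness)** *The function $f$ has an $L$-Lipschitz gradient on $\mathcal P$. There is a point $p^*\in[2,4]^d$ with $\nabla f(p^*)=0$ and*
$$(p-p^*)^{\mathsf T}\nabla f(p)\le-K\|p-p^*\|^2\qquad\text{for all }p\in\mathcal P.$$

**A2 (Bounded Variance)** *Given the past and the seller's random draws, $e_t$ has mean zero and variance at most $\sigma^2$, where $\sigma>0$.*

**A3 (Own-Price Smoothness)** *For some $\beta\in[2,3]$ and $M\in[0,2L]$,*
$$|\partial_if(p+u\mathbf e_i)+\partial_if(p-u\mathbf e_i)-2\partial_if(p)|\le M|u|^{\beta-1}$$
*whenever $p\pm u\mathbf e_i\in\mathcal P$. Here $\mathbf e_i$ is the $i$th unit vector.*

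A1 is a bounded-price version of the concavity and smoothness condition of Yang et al. (2024). Let $\mathcal F$ be the class of functions satisfying A1, and let $\mathcal F(\beta,M)$ be the subclass satisfying A3. A1 implies A3 with $\beta=2$ and $M=2L$, so $\mathcal F=\mathcal F(2,2L)$. Bounded own-price third derivatives give $\beta=3$, and linear demand gives $M=0$. The seller knows $T,K,L,\sigma,\beta$ and $M$.

With $v=\sigma^2d/(mT)$, define
$$\mathcal E=\min\Big\{1,\ \frac dT+\frac{\sigma}{\sqrt T}+M^{2/\beta}v^{1-1/\beta}+v\log^2(e+1/v)\Big\}.\tag{2}$$

We begin with the error of the gradient estimate in one stage, omitting the stage index.

**Lemma 1.** *Assume A1–A3 and $B\ge2$. Put $g=\nabla f(x)$ and $\zeta^2=4L^2c^2(1+d/B)+dM^2c^{2\beta-2}$. Conditionally on the history before the stage,*
$$\mathsf E\|\hat g-g\|^2\le3\zeta^2+\frac{6d}{sB}\big(\|g\|^2+\zeta^2\big)+\frac{3\sigma^2d}{2s\tau c^2}.$$

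**Proof.** See Appendix A. □

A Taylor bound on each finite difference is too weak here, because the policy uses only $O(d)$ directions per stage. The proof instead uses the fact that a central difference is odd in the signs, so most of its nonlinear part cancels.

We now tune the policy. Put
$$\gamma=\frac{K^2}{L^2},\quad a=\frac K{L^2},\quad A=\Big\lceil\frac{72}\gamma\Big\rceil,\quad\lambda=1-\frac\gamma8,\quad\mu=\lambda^{1/4},\quad C_0=\frac{16(A+1)}{1-\lambda}.$$
Let $J$ be the largest positive integer with $12J\le m$ and $\lambda^J\ge C_0\mathcal E$, or $J=0$ if there is none. For $1\le j\le J$, put
$$
\begin{aligned}
n_j&=(1-\lambda)\lambda^{j-1}T,& s_j&=\min\Big\{d,\Big\lfloor\frac m{12}\Big(\frac1J+(1-\mu)\mu^{j-1}\Big)\Big\rfloor\Big\},\\
B_j&=\lceil Ad/s_j\rceil,&\tau_j&=\lfloor n_j/(4s_jB_j)\rfloor,\\
v_j&=\frac{\sigma^2d}{s_jn_j},& c_j&=\min\big\{1,\ (v_jd/s_j)^{1/4},\ (v_j/M^2)^{1/(2\beta)}\big\}.
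\end{aligned}\tag{3}
$$
The last entry of $c_j$ is omitted if $M=0$.

**Theorem 1.** *Assume A1–A3. For all $d,T,m\ge1$, the policy $\Psi^{\mathrm G}$ with parameters (3) is $m$-limited and satisfies*
$$R(T,\Psi^{\mathrm G})\lesssim dT\big(\mathcal E+e^{-m/C}\big),\qquad\mathsf E\|x_0-p^*\|^2\lesssim d\big(\mathcal E+e^{-m/C}\big).$$

**Proof.** See Appendix B. □

The converse rests on the following deterministic inequality.

**Lemma 2.** *Let $z_0=0,z_1,\dots,z_n$ be vectors, and let $0=q_0\le q_1\le\dots\le q_n$ satisfy $\|z_t-z_r\|^2\le q_t-q_r$ for all $r<t$. Then*
$$\log\det\Big(I+\sum_{t=1}^nz_tz_t^{\mathsf T}\Big)\le2\sqrt{nq_n}.$$

**Proof.** See Appendix C.1. □

In our application, $q_t$ is proportional to $d+N_t$. Suppose each product contributes an unknown term of size $\alpha$ to revenue. Lemma 2 then limits the seller's information to order $\alpha\sqrt{mdT}/\sigma$, however large the price changes are and however they are timed. Learning $d$ such terms takes information of order $d$. Terms much smaller than $\sqrt v$ therefore cannot be learned.

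**Theorem 2.** *Let the noise be i.i.d. $N(0,\sigma^2)$, let $d,T,m\ge1$, and let $\Psi$ be $m$-limited on average.*

*(a) The regret satisfies $\sup_{f\in\mathcal F(\beta,M)}R(T,\Psi)\gtrsim dT\mathcal E$. For $M=0$, this holds already over linear demand functions.*

*(b) The regret satisfies $\sup_{f\in\mathcal F}R(T,\Psi)\gtrsim dTe^{-Cm}$.*

**Proof.** See Appendix C. □

Let $R_m^*$ denote the minimax regret of $m$-limited policies over a given revenue class and all noise satisfying A2.

**Corollary 1.** *If $m\ge C\log(2T)$, then $R_m^*(\mathcal F(\beta,M))\asymp dT\mathcal E$. In particular,*
$$R_m^*(\mathcal F)\asymp\min\Big\{dT,\ d^2+\sigma d\sqrt{T(1+d/m)}\Big\}.\tag{4}$$
*For every $m\ge1$, (4) holds after adding $dTe^{-\Theta(m)}$ to its right-hand side. The constants in this exponent may differ between the upper and lower bounds.*

**Corollary 2.** *Let $\sigma\ge1$ and $T\ge\sigma^2d^4$.*

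*(a) If $m\ge C(d+\log(T/\sigma^2))$, then $R_m^*(\mathcal F)\lesssim\sigma d\sqrt T$. Conversely, $R_m^*(\mathcal F)\le\Gamma\sigma d\sqrt T$ implies $m\ge(d+\log(T/\sigma^2))/C_\Gamma$, where $C_\Gamma$ depends only on $\Gamma,K,L$.*

*(b) On $\mathcal F(3,M)$, and hence for linear demand, $m\ge C\log(T/\sigma^2)$ already gives regret $\lesssim\sigma d\sqrt T$.*

**Proof.** See Appendix D for both corollaries. □

**Remark 1.** The same trade-off governs estimation of the optimal price. Let $\sigma\ge1$, $\varepsilon\le1/C$ and $m\ge C\log(d/\varepsilon)$. The number of periods needed for MSE $\varepsilon$ on $\mathcal F$ is then of order
$$\frac{\sigma^2d^2(1+d/m)}{\varepsilon^2};$$
see Appendix D. The orders $d^3/\varepsilon^2$ and $d^2/\varepsilon^2$ quoted in Section 1 are the two ends of this curve, the first up to a logarithm.

**Remark 2.** Yang et al. (2024) replace Spall's bounded third derivatives by bounded second derivatives. Corollary 2 shows that this change matters. With third derivatives, the benefit of frequent repricing disappears on long horizons. Without them, it persists in the worst case however long the horizon is.

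## 5. Extensions

### 5.1. Product-level sales data

A seller usually sees the sales of each product. Suppose that it observes $D(p_t)+\varsigma\eta_t$, where $D$ is the unknown mean demand and the $\eta_t$ are i.i.d. $N(0,I_d)$. Expected revenue is $f(p)=p^{\mathsf T}D(p)$. In the worst case, the additional data do not change the rates.

**Proposition 1.** *In this model, Theorems 1 and 2 hold with $\sigma^2=\varsigma^2d$ over all demand functions whose revenue belongs to the stated class. The lower bounds hold even if mean demand is positive and has a strictly diagonally dominant Jacobian with negative diagonal. For $M=0$, they hold even if demand is also linear.*

**Proof.** See Appendix E. □

For fixed $\varsigma$, regret $o(dT)$ therefore requires $mT/d^2\to\infty$. This applies to the diagonally dominant linear model used in the experiments of Yang et al. (2024).

### 5.2. A cap on price changes per period

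Now suppose that at most $k\in\{1,\dots,d\}$ prices may differ between consecutive periods, with no other limit. Put $t_*=\sigma d/\sqrt k$.

**Proposition 2.** *Under A2 and this cap, the minimax regret on $\mathcal F$ is*
$$\asymp\ \min\Big\{dT,\ d^2+\sigma d\sqrt T+d\,t_*\log(1+T/t_*)\Big\}.$$

**Proof.** See Appendix F. □

When $\sigma^2=d$, regret $o(dT)$ is possible exactly when $T\sqrt k/d^{3/2}\to\infty$. The time needed to learn thus falls from $d^{3/2}$ with one change per period to $d$ with fully simultaneous changes. On the other hand, if $\sigma\ge1$ and $T\ge d^2\log^2(ed)$, one change per period already attains the unrestricted rate.

### 5.3. Menu costs

Finally, suppose that changes are unlimited, but each individual change costs $\kappa>0$.

**Proposition 3.** *Under A2, the minimax value of $R(T,\Psi)+\kappa\,\mathsf EN_T$ on $\mathcal F$ is*
$$\asymp\ \min\Big\{dT,\ d^2+\sigma d\sqrt T+(\kappa\sigma^2d^4T)^{1/3}+\kappa d\log(1+T/\kappa)\Big\}.$$

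**Proof.** See Appendix G. □

## 6. Conclusion

Under A1 and A2, and with at least logarithmically many changes, a limit of $m$ changes per product multiplies the leading regret term by $\sqrt{1+d/m}$. Perturbing random groups of products attains this rate, and no adaptive policy improves on it. On long horizons, linear demand avoids the factor altogether, so a correct parametric model is especially valuable when repricing is scarce.

Several questions remain. We have not optimized the dependence on $K$ and $L$ or tested the policy numerically, and its tuning uses the horizon and the problem constants. For the smoother classes, our bounds need not match when $m$ is below order $\log T$. Binding inventory constraints are outside our analysis.

## Appendix A. Proof of Lemma 1

For $\Delta\in[-1,1]^d$, let
$$H(\Delta)=\frac{f(x+c\Delta)-f(x-c\Delta)}{2c}.$$
The function $H$ is odd, and $\|\nabla H(\Delta)-g\|\le Lc\|\Delta\|$. Write $\Delta^{l\to u}$ for $\Delta$ with entry $l$ replaced by $u$, and put
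$$H_l(\Delta)=\tfrac12\big[H(\Delta^{l\to1})-H(\Delta^{l\to-1})\big].$$
We have
$$H_l(\Delta)-\partial_lH(\Delta^{l\to0})=\frac12\int_0^1\big[\partial_lH(\Delta^{l\to u})+\partial_lH(\Delta^{l\to-u})-2\partial_lH(\Delta^{l\to0})\big]du.$$
By A3, this is at most $Mc^{\beta-1}/4$ in absolute value.

Suppose that $\Delta$ has independent entries and $\mathsf E\|\Delta\|^2\le1+d/B$. Let $\mathcal I$ be a set of indices $l$ with $\mathsf P(\Delta_l=0)\ge1/2$. For $l\in\mathcal I$, independence gives
$$\mathsf E(\partial_lH(\Delta^{l\to0})-g_l)^2\le2\,\mathsf E(\partial_lH(\Delta)-g_l)^2.$$
Consequently,
$$\sum_{l\in\mathcal I}\mathsf E(H_l(\Delta)-g_l)^2\le4\,\mathsf E\|\nabla H(\Delta)-g\|^2+dM^2c^{2\beta-2}\le\zeta^2.\tag{A.1}$$

Fix a round, and let $\Delta^{(i)}$ be the perturbation of the group containing product $i$. Its entries are independent. Entry $i$ is the sign $\xi_i$. Every other entry is zero with probability $1-1/B$ and is otherwise a uniform sign. The noiseless contribution of this round to coordinate $i$ of (1) is
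$$\xi_iH(\Delta^{(i)})=H_i(\Delta^{(i)})+\xi_iS_i,$$
where $S_i$ is the average of $H(\Delta^{(i)})$ over the two values of entry $i$. We bound these two terms and the noise separately.

*First term.* The function $H_i$ does not depend on entry $i$. So $H_i(\Delta^{(i)})$ has the law of $H_i(\tilde\Delta)$, where $\tilde\Delta$ is the perturbation of a fixed group. Applying (A.1) to $\tilde\Delta$ and all indices gives
$$\sum_i\mathsf E\big(H_i(\Delta^{(i)})-g_i\big)^2\le\zeta^2.$$
By Jensen's inequality, the same bound holds for the average over rounds.

*Second term.* The variable $S_i$ is an odd function of the entries other than $i$. It therefore has mean zero given the support of $\Delta^{(i)}$. The Poincaré inequality on the discrete cube states that the variance of a function of independent uniform signs is at most the sum of its mean squared half-differences (O'Donnell, 2014, Section 2.3). Apply it conditionally on the support, and then use Jensen's inequality over entry $i$:
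$$\mathsf ES_i^2\le\sum_{l\ne i}\mathsf E\big[\mathbb 1\{\Delta^{(i)}_l\ne0\}H_l(\Delta^{(i)})^2\big]=\frac1B\sum_{l\ne i}\mathsf EH_l(\Delta^{(i)})^2\le\frac2B\big(\|g\|^2+\zeta^2\big).$$
The last step is (A.1). The variables $\xi_iS_i$ have mean zero and are independent across rounds. The vector of their averages thus has mean squared norm at most $2d(\|g\|^2+\zeta^2)/(sB)$.

*Noise.* The noise in $\hat g_i$ is a sum of $2s\tau$ martingale differences with weights $\pm1/(2s\tau c)$. Its second moment is at most $\sigma^2/(2s\tau c^2)$.

The squared norm of a sum of three vectors is at most three times the sum of their squared norms, which proves the lemma. □

## Appendix B. Proof of Theorem 1

By the maximality of $J$,
$$\lambda^J\lesssim\mathcal E+\lambda^{m/12}.\tag{B.1}$$
Also, A1 gives $f(p^*)-f(p)\le\frac L2\|p-p^*\|^2$. If $J=0$, the theorem follows from these facts and $\|x_0-p^*\|^2\le d$. Assume from now on that $J\ge1$, so that $\mathcal E<1$.

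*Feasibility.* Since $m\ge12J$, we have $s_j\ge1$. Moreover, $\sum_js_j\le m/6$, so each price changes at most $3\sum_js_j+J\le m$ times.

From $\lambda^J\ge C_0\mathcal E$ and $\sigma<\sqrt T$, we get
$$n_j\ge16(A+1)\mathcal ET\ge16(A+1)\max\{d,\sigma^2\}.\tag{B.2}$$
Since $Ad\le s_jB_j\le(A+1)d$, it follows that $\tau_j\ge n_j/(8(A+1)d)\ge1$. Stage $j$ lasts at most $n_j/2$ periods, and $\sum_jn_j\le T$.

*One stage.* Put
$$u_j=\frac1d\,\mathsf E\|x_j-p^*\|^2,\qquad w_j=\frac{s_j}dc_j^2+M^2c_j^{2\beta-2}+\frac{v_j}{c_j^2}.$$
We have $B_j\ge A\ge2$ and $1+d/B_j\le2s_j$. With $g=\nabla f(x_j)$, Lemma 1 gives the conditional bound
$$\mathsf E\|\hat g-g\|^2\le\frac6A\|g\|^2+Cd\,w_j.$$
By A1, $\|g\|\le L\|x_j-p^*\|$ and $\|x_j+ag-p^*\|^2\le(1-\gamma)\|x_j-p^*\|^2$. Projection does not increase the distance to $p^*$. Young's inequality therefore yields
$$\|x_{j-1}-p^*\|^2\le\Big(1-\frac\gamma2\Big)\|x_j-p^*\|^2+\frac3{L^2}\|\hat g-g\|^2.$$
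Since $18/A\le\gamma/4$, we obtain $u_{j-1}\le(1-\gamma/4)u_j+Cw_j$. Multiply by $\lambda^{j-1}$ and sum over $j$. As $1-\gamma/4<\lambda$ and $u_J\le1$,
$$\sum_{j=0}^J\lambda^ju_j\lesssim\lambda^J+\sum_{j=1}^J\lambda^jw_j.\tag{B.3}$$

*Regret.* In each round, the average of $\|\Delta_{r,b}\|^2$ over groups is $d/B_j\le s_j$. Stage $j$ therefore has regret at most $Cn_jd(u_j+w_j)$. The periods at $x_0$ add at most $CdTu_0$. By (B.3),
$$\frac{R(T,\Psi^{\mathrm G})}{dT}+u_0\lesssim\lambda^J+\sum_{j=1}^J\lambda^jw_j.\tag{B.4}$$

*The sum.* The choice of $c_j$ gives
$$w_j\le\frac{3v_j}{c_j^2}=3\max\Big\{v_j,\ \frac\sigma{\sqrt{n_j}},\ M^{2/\beta}v_j^{1-1/\beta}\Big\}.\tag{B.5}$$
If $s_j=d$, then $v_j=\sigma^2/n_j\le1$ by (B.2), and so $w_j\lesssim\sigma/\sqrt{n_j}$. Over all stages, $\sum_j\lambda^j\sigma/\sqrt{n_j}\lesssim\sigma/\sqrt T$.

If $s_j<d$, then $s_j\gtrsim m/J$ and $s_j\gtrsim m\mu^j$. Hence $v_j\lesssim vJ\lambda^{-j}$ and $v_j\lesssim v\lambda^{-5j/4}$. Summing over these stages and using $1-1/\beta\le2/3$, we get
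$$\sum\lambda^jv_j\lesssim vJ^2,\qquad\sum\lambda^jv_j^{1-1/\beta}\lesssim v^{1-1/\beta}\sum_{j\ge1}\lambda^{j/6}\lesssim v^{1-1/\beta}.$$
Finally, $\lambda^J\ge\mathcal E\ge v$ gives $J\lesssim\log(e+1/v)$. Thus $\sum_j\lambda^jw_j\lesssim\mathcal E$, and (B.1) and (B.4) complete the proof. □

## Appendix C. Proofs of Lemma 2 and Theorem 2

### C.1. Proof of Lemma 2

By the expansion in principal minors, $\det(I+\sum_tz_tz_t^{\mathsf T})$ is the sum of the Gram determinants of all subfamilies $z_{t_1},\dots,z_{t_h}$ with $1\le t_1<\dots<t_h\le n$. The empty subfamily contributes one.

Replacing each vector by its difference from the preceding one leaves a Gram determinant unchanged. With $t_0=0$, Hadamard's inequality and the arithmetic–geometric mean inequality bound it by
$$\prod_{j=1}^h\|z_{t_j}-z_{t_{j-1}}\|^2\le\prod_{j=1}^h(q_{t_j}-q_{t_{j-1}})\le\Big(\frac{q_n}h\Big)^h\le\frac{q_n^h}{h!}.$$
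There are at most $n^h/h!$ subfamilies of size $h$. The determinant is therefore at most
$$\sum_{h\ge0}\frac{(nq_n)^h}{(h!)^2}\le\Big(\sum_{h\ge0}\frac{(nq_n)^{h/2}}{h!}\Big)^2=e^{2\sqrt{nq_n}}.\qquad\square$$

### C.2. An information bound

Let $\theta\in[-1,1]^d$ be random. Suppose that, after subtracting known terms, the seller observes
$$\theta^{\mathsf T}z_t+e_t,\qquad z_{t,i}=\phi_i(p_{t,i}),$$
where the functions $\phi_i$ are known. Let $\mathcal H_t$ consist of the first $t$ observations and the seller's random seed, and put $G_t=\sum_{r\le t}z_rz_r^{\mathsf T}$. For every $w>0$, the mutual information satisfies
$$\mathrm I(\theta;\mathcal H_t)\le\frac d{2w}+\frac12\,\mathsf E\log\det\Big(I+\frac{wG_t}{\sigma^2}\Big).\tag{C.1}$$

To see this, let $P_\theta$ be the law of $\mathcal H_t$, and let $Q$ be its mixture under the prior $N(0,wI)$. With $S=\sigma^{-2}\sum_{r\le t}z_re_r$,
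$$\frac{dQ}{dP_\theta}=\int(2\pi w)^{-d/2}\exp\Big(-\frac{\|\theta+u\|^2}{2w}+u^{\mathsf T}S-\frac{u^{\mathsf T}G_tu}{2\sigma^2}\Big)du\ge\frac{e^{-\|\theta\|^2/(2w)}}{\det(I+wG_t/\sigma^2)^{1/2}},$$
by completing the square. Now (C.1) follows from $\mathrm I(\theta;\mathcal H_t)\le\mathsf E\log(dP_\theta/dQ)$.

Suppose that $|\phi_i|\le\bar\phi$ for all $i$. A coordinate of $z_t$ moves only when the corresponding price does. Hence $\|z_t-z_r\|^2\le4\bar\phi^2(N_t-N_r)$ for $1\le r<t$, and $\|z_t\|^2\le\bar\phi^2d$. Lemma 2 gives, on every sample path,
$$\log\det\Big(I+\frac{wG_t}{\sigma^2}\Big)\le\frac{4\bar\phi}\sigma\sqrt{wt(d+N_t)}.\tag{C.2}$$

Now let $\theta$ be uniform on $[-1,1]^d$, and put
$$\Lambda_t=\frac1d\,\mathsf E\log\det(I+G_t/\sigma^2).$$
Given $\mathcal H_t$, the conditional differential entropy of $\theta$ is $d\log2-\mathrm I(\theta;\mathcal H_t)$. For any estimate $\hat\theta$, it is also at most $\frac d2\log(2\pi e\,\mathsf E\|\hat\theta-\theta\|^2/d)$. So (C.1) with $w=1$ yields
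$$\mathsf E\|\hat\theta-\theta\|^2\ge\frac{2d}{\pi e^2}e^{-\Lambda_t}\ge\frac d{12}e^{-\Lambda_t}.$$

Suppose that the optimal price is continuous in $\theta$ and satisfies $\|p^*(\theta)-p^*(\theta')\|\ge\delta\|\theta-\theta'\|$. Given an $\mathcal H_t$-measurable price $p$, let $\hat\theta$ minimize $\|p-p^*(\cdot)\|$. Then $\delta\|\hat\theta-\theta\|\le2\|p-p^*(\theta)\|$, and hence
$$\mathsf E\|p-p^*(\theta)\|^2\ge\frac{d\delta^2}{48}e^{-\Lambda_t}.\tag{C.3}$$

### C.3. Proof of Theorem 2(a)

Let
$$f_0(p)=\sum_ip_i(6-p_i),\qquad f_\theta(p)=f_0(p)+\sum_i\theta_i\phi(p_i),$$
with $\theta$ uniform on $[-1,1]^d$. Each $\phi$ below has $|\phi''|\le1$ and gives optimal prices in $[2,4]$. Thus A1 holds, and the loss at $p$ is at least $\frac12\|p-p^*\|^2$. Write $\bar R$ for the regret averaged over $\theta$. It suffices to show that $\bar R\gtrsim dT\min\{1,y\}$, for a suitable $\phi$, for each of the four summands $y$ in (2).

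Steps 1–3 use $\phi(x)=\alpha x(x-3)$ with $0<\alpha\le1/50$. This corresponds to the linear demand $D_i(p)=6-p_i+\alpha\theta_i(p_i-3)$. Its optimal prices are
$$p_i^*=3+\frac{3\alpha\theta_i}{2(1-\alpha\theta_i)}.$$
Apart from the loss bound and the observation model of C.2, we use only that
$$\delta=\alpha/2\text{ is admissible},\qquad|p_i^*-3|\le2\alpha,\qquad|\phi(x)|\le5\alpha|x-3|.\tag{C.4}$$

**Step 1: the term $d/T$.** Take $\alpha=1/50$ and $t\le d/2$. Under the prior $N(0,I)$, the posterior after $t$ observations is Gaussian with covariance $(I+G_t/\sigma^2)^{-1}$. This matrix is the identity on a subspace of dimension at least $d/2$. Every estimate thus satisfies
$$\mathsf E\exp(-40\|\hat\theta-\theta\|^2)\le81^{-d/4}=3^{-d}.$$
The uniform density is at most $(\pi e/2)^{d/2}\le2.1^d$ times the Gaussian density. Under the uniform prior, the same expectation is therefore at most $0.7^d$. By Jensen's inequality, $\mathsf E\|\hat\theta-\theta\|^2\ge d/120$.

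The reduction before (C.3) now gives a loss $\gtrsim d$ in each of the first $\min\{T,\lfloor d/2\rfloor+1\}$ periods. Hence $\bar R\gtrsim d\min\{T,d\}$.

**Step 2: the term $\sigma/\sqrt T$.** Take $\alpha^2=\min\{50^{-2},\sigma/\sqrt T\}$. We may assume $\bar R\le dT\alpha^2$. By (C.4),
$$\mathsf E\operatorname{tr}G_T\le25\alpha^2(4\bar R+8\alpha^2dT)\le300\sigma^2d.$$
Concavity of the logarithm gives $\Lambda_T\le\log301$. By (C.3), $\bar R\gtrsim dT\alpha^2$.

Steps 1 and 2 do not use the limit on price changes.

**Step 3: the term $v\log^2(e+1/v)$.** Take $\alpha=1/50$, so that $|\phi|\le1/5$. Consider the blocks of periods $I_l=[2^l,2^{l+1})$ that are complete by time $T$. They are indexed by $l=0,\dots,\bar l$, where $2^{\bar l}>T/4$. Let $\nu_l$ be the expected number of changes within $I_l$, and put
$$W_l=1+\sum_{j\le l}2^{-(l-j)/2}\nu_j,\qquad\rho_l=\frac{d^2}{2^lW_l}.$$

For $t\in I_j$,
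$$z_tz_t^{\mathsf T}\preceq2z_{2^j}z_{2^j}^{\mathsf T}+2(z_t-z_{2^j})(z_t-z_{2^j})^{\mathsf T}.$$
The map $X\mapsto\log\det(I+X)$ is monotone and subadditive on positive semidefinite matrices. Apply Lemma 2 to the differences within each block, and then take expectations. For $t\in I_l$, this gives
$$\mathsf E\log\det(I+\rho_lG_t)\le\sum_{j\le l}\Big[\log(1+\rho_l2^jd)+2\sqrt{\rho_l2^j\nu_j}\Big]\le15d+4d.$$
Here the first sum is bounded using $\log(1+y)\le3y^{1/3}$, and the second using the Cauchy–Schwarz inequality.

It follows that $\Lambda_t\le19+\log\max\{1,1/(\rho_l\sigma^2)\}$. By (C.3),
$$\text{the regret in }I_l\text{ is }\ \gtrsim\ d\min\{2^l,\ \sigma^2d^2/W_l\}.\tag{C.5}$$

Put $\ell=\log(e+1/v)$, $n=\lceil\ell/2\rceil\le\ell$ and $V=\min\{1,v\ell^2\}$. Since $V\le4\ell^2e^{-\ell}$, we have both $V\lesssim2^{-n}$ and $V\lesssim\sqrt v/\ell$. There are three cases.

- If $n>\bar l+1$, then $V\lesssim1/T$, and Step 1 suffices.
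- If $n>md$, then $V\lesssim\sigma/\sqrt T$, and Step 2 suffices.
- Otherwise, consider the last $n$ blocks. Each has length $2^l\gtrsim TV$. Their values $W_l$ sum to at most $n+4md\le5md$, so at least half of them have $W_l\le10md/n$. By (C.5), $\bar R\gtrsim nd\min\{TV,Tvn\}\gtrsim dTV$.

**Step 4: the term $M^{2/\beta}v^{1-1/\beta}$.** Fix a smooth function $\psi$ with $|\psi|\le1$, such that $\psi(u)=u$ for $|u|\le1/2$ and $\psi(u)=0$ for $|u|\ge1$. Fix an absolute constant $0<\epsilon\le1/256$ with $\epsilon|\psi^{(j)}|\le1/10$ for $j=1,2,3$.

Put $\bar M=M/(2L)\le1$. If $\bar M^2\le v$, the term is $\lesssim v$, and Step 3 suffices. Otherwise take
$$h=(\sqrt v/\bar M)^{1/\beta}<1,\qquad\phi(x)=\epsilon\bar Mh^\beta\psi\Big(\frac{x-3}h\Big).$$
Then $|\phi''|\le1/10$. The second difference of $\phi'$ with step $u$ is at most
$$\tfrac15\bar Mh^{\beta-1}\min\{|u|/h,\ u^2/h^2\}\le M|u|^{\beta-1},$$
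so A3 holds.

The optimal prices are $p_i^*=3+\delta\theta_i$ with $\delta=\epsilon\bar Mh^{\beta-1}/2$, because these points lie where $\phi$ is linear. Since $|\phi|\le\sqrt v$ and $\mathsf E(d+N_T)\le2md$, (C.2) gives $\Lambda_T\le6$. By (C.3),
$$\bar R\gtrsim dT\delta^2\asymp dT\,M^{2/\beta}v^{1-1/\beta}.\qquad\square$$

### C.4. Proof of Theorem 2(b)

For each product independently, draw independent uniform signs $\omega_0,\omega_1,\dots$. With $\psi$ and $\epsilon$ as in Step 4, put
$$h_l=(\epsilon/4)^l,\qquad y_0=3,\qquad y_{l+1}=y_l+\epsilon\omega_lh_l/2,\qquad Q_l=(y_l-h_l,y_l+h_l),$$
and define
$$\chi(x)=\sum_{l\ge0}\epsilon\omega_lh_l^2\,\psi\Big(\frac{x-y_l}{h_l}\Big).$$
Let $f(p)=f_0(p)+\sum_i\chi_i(p_i)$, where $\chi_i$ is the function drawn for product $i$.

The two candidates for $Q_{l+1}$ are disjoint. Their closures lie in the middle half of $Q_l$, where the $l$th term is linear with slope $2(y_{l+1}-y_l)$. At any point, therefore, at most one term has a nonzero second derivative, so $\chi'$ is $\frac1{10}$-Lipschitz. At $y_\infty=\lim_ly_l$, we have $\chi'(y_\infty)=2(y_\infty-3)$. Thus $f\in\mathcal F$, and the product's optimal price is $y_\infty$. A price outside $Q_l$ is at distance at least $h_l/2$ from it.

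Whenever a product receives a new price $x$, including in period 1, disclose its signs $\omega_0,\dots,\omega_{l-1}$ to the seller, where $l$ is the first index with $x\notin Q_l$. These signs determine $\chi(x)$. They also determine when the disclosure stops. The undisclosed signs therefore remain independent and uniform given all observations and disclosures.

If $n$ signs are already known, at least $j\ge1$ more are disclosed only if $x\in Q_{n+j-1}$. This has conditional probability at most $2^{1-j}$. A new price thus discloses at most two signs in expectation.

Let $U_i$ be the final number of disclosed signs of product $i$. Then $\mathsf E\sum_iU_i\le2(d+md)\le4md$. Every price posted for product $i$ lies outside its interval $Q_{U_i}$. By Jensen's inequality, the average regret is at least
$$\frac T8\,\mathsf E\sum_i(\epsilon/4)^{2U_i}\ge\frac{dT}8(\epsilon/4)^{8m}.\qquad\square$$

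## Appendix D. Proofs of the corollaries and Remark 1

*Corollary 1.* For $m\ge C\log(2T)$, the exponential term in Theorem 1 is at most $1/T\le\mathcal E$. Formula (4) follows because $v\log^2(e+1/v)\lesssim\sqrt v$ for $v\le1$. The statement for all $m$ also uses Theorem 2(b).

*Corollary 2.* The hypotheses give $d/T\le\sigma/\sqrt T$ and $v\le(\sigma^2/T)^{3/4}\le1$. Hence
$$v\log^2(e+1/v)\lesssim v^{2/3}\le\sigma/\sqrt T.$$
If $m\ge d$, then also $\sqrt v\le\sigma/\sqrt T$. Theorem 1 gives both sufficiency claims. For the converse, Theorem 2 gives $\Gamma\gtrsim\sqrt{d/m}$ and $\Gamma\gtrsim e^{-Cm}\sqrt T/\sigma$. Together with $m\ge1$, these imply the stated bound.

*Remark 1.* The upper bound is the MSE bound of Theorem 1. For the lower bound, (C.3) applies to any final estimate. Use the family of Step 4 with $\beta=2$, $\bar M=1$ and
$$h^2=\min\big\{1,\max\{\sqrt v,\sigma/\sqrt T\}\big\}.$$
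Either (C.2) or the inequality $\log\det(I+X)\le\operatorname{tr}X$ gives $\Lambda_T\le6$. The MSE is therefore $\gtrsim d\min\{1,\sigma\sqrt{(1+d/m)/T}\}$. □

## Appendix E. Proof of Proposition 1

The revenue noise has variance $\varsigma^2\|p_t\|^2\le25\varsigma^2d$. Multiplying $\sigma^2$ by 25 increases $\mathcal E$ by a factor of at most 25. Theorem 1, tuned with this larger variance, gives the upper bounds.

Every instance in Appendix C has the form $f=f_0+g$, with $|g|\le d/5$ and $|\partial_ig|\le1/5$. Put $P=\sum_jp_j\ge d$ and
$$D_i(p)=6-p_i+g(p)/P.$$
This demand is positive and has revenue $f$. Its Jacobian differs from $-I$ by at most $2/(5d)$ in each entry, so it is strictly diagonally dominant with negative diagonal.

A seller who sees only revenue, with noise $N(0,\varsigma^2d)$, can simulate the sales vector. The vector with entries $6-p_{t,i}+(F_t-f_0(p_t))/P$ has mean $D(p_t)$ and known covariance $\varsigma^2d\,\mathbf 1\mathbf 1^{\mathsf T}/P^2\preceq\varsigma^2I$. Adding independent Gaussian noise makes the covariance exactly $\varsigma^2I$. The lower bounds of Appendix C therefore carry over.

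For linear demand, take instead
$$D_i(p)=6-p_i+\frac\alpha d\,\theta^{\mathsf T}y,\qquad y=p-3\cdot\mathbf 1,\qquad 0<\alpha\le1/50.$$
This demand is again positive and diagonally dominant. Total sales are a sufficient statistic, and they fit C.2 with $\phi(x)=\alpha(x-3)$ and $\sigma^2=\varsigma^2d$.

The Hessian of revenue is within $2\alpha$ of $-2I$ in operator norm. With $\bar y$ denoting the mean entry of $y$,
$$\nabla f_\theta(p)=-2y+\alpha(3+\bar y)\theta+\frac\alpha d(\theta^{\mathsf T}y)\mathbf 1.$$
At the optimum, $2\|y\|_\infty\le3\alpha+2\alpha\|y\|_\infty$, so $\|y\|_\infty\le2\alpha$. Evaluating at $p=p^*(\theta')$ gives
$$3\|p^*(\theta)-p^*(\theta')\|\ge\|\nabla f_\theta(p)-\nabla f_{\theta'}(p)\|\ge\alpha(3-4\alpha)\|\theta-\theta'\|.$$
Thus (C.4) holds, and Steps 1–3 apply unchanged. □

## Appendix F. Proof of Proposition 2

Let $dT\mathcal E_k$ denote the claimed rate.

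*Upper bound.* Tune $\Psi^{\mathrm G}$ with $\beta=2$, $M=2L$, and $\mathcal E_k$ in place of $\mathcal E$. Drop the condition $12J\le m$, and take
$$s_j=\min\{d,\lfloor kn_j/(16d)\rfloor\}.$$
Then $\lambda^J\lesssim\mathcal E_k$, which settles the case $J=0$. If $J\ge1$, then $\mathcal E_k\le1/C_0$. This implies $t_*\le T$ and $\mathcal E_kT\ge\max\{d,\sigma^2,t_*/2\}$. Hence (B.2) holds, $s_j\ge1$, and $J\lesssim\log(1+T/t_*)$.

End stage $j$ with one period at $x_{j-1}$. Move between consecutive planned vectors by changing $k$ prices at a time, and discard the observations made on the way. A stage has at most $4s_jd$ changes, so the moves add at most $4s_jd/k\le n_j/4$ periods. The stage still lasts at most $n_j$ periods.

Every coordinate posted in stage $j$ is within $c_j$ of its value in $x_j$, or equals its value in $x_{j-1}$. Since $c_j^2\lesssim w_j$, the regret of the stage is $\lesssim n_jd(u_j+u_{j-1}+w_j)$. So (B.3) and (B.4) remain valid.

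Finally, $v_j\le\max\{\sigma^2/n_j,32t_*^2/n_j^2\}\le1$. By (B.5), $w_j\lesssim\sigma/\sqrt{n_j}+t_*/n_j$, and therefore
$$\sum_j\lambda^jw_j\lesssim\frac\sigma{\sqrt T}+\frac{Jt_*}T\lesssim\mathcal E_k.$$

*Lower bound.* Steps 1 and 2 of C.3 give the first two terms. For the third, use the prior of C.4 and fix a period $t\ge d$. Let $l$ be the smallest index with $h_l^2\le t_*/t$, so that $h_l^2\gtrsim\min\{1,t_*/t\}$.

Condition on all signs except those of level $l$, and call the latter $\theta\in\{-1,1\}^d$. Each $\chi_i$ now has two possible versions, so it equals a known function plus $\theta_i\phi_i$. The two versions share all terms of level below $l$. Hence $|\phi_i|\le2\epsilon h_l^2\le h_l^2/128$.

Since $d+N_t\le2kt$, (C.1) and (C.2) with $w=8$ give
$$\mathrm I(\theta;\mathcal H_t)\le\frac d{16}+\frac{h_l^2\,t\sqrt k}{16\sigma}\le\frac d8.$$
Let $\pi_i$ be the error probability of any estimate of $\theta_i$. Independence of the signs, with Fano's and Pinsker's inequalities, gives $\mathrm I(\theta;\mathcal H_t)\ge2\sum_i(\frac12-\pi_i)^2$. Thus $\sum_i\pi_i\ge d/4$.

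The two possible optimal prices of a product differ by $\epsilon h_l$. Estimating $\theta_i$ by the one nearer to $p_{t,i}$ shows that the expected loss in period $t$ is $\gtrsim d\min\{1,t_*/t\}$. The prior does not depend on $t$, so these bounds can be summed. We also have
$$t_*\log(1+T/t_*)=\int_0^T\frac{t_*}{t_*+t}\,dt\le\min\{d,T\}+\sum_{t=d}^T\min\{1,t_*/t\}.$$
Together with Step 1, this proves the claim. □

## Appendix G. Proof of Proposition 3

*Upper bound.* A constant price costs $\lesssim dT$, which suffices if $\kappa>T$. Otherwise take the better of that policy and $\Psi^{\mathrm G}$ with
$$m=1+(\sigma^2dT/\kappa^2)^{1/3}+C\log(1+T/\kappa).$$
The menu cost is at most $\kappa dm$, and the exponential term in Theorem 1 contributes $\lesssim\kappa d$. Substitution gives the stated bound.

*Lower bound.* Suppose that a policy has worst-case total cost $Z$, and put $y=Z/(\kappa d)$. The policy is $(1+y)$-limited on average. Steps 1 and 2 of C.3 give the first two terms.

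Theorem 2(b) gives $Z\gtrsim dTe^{-Cy}$. Hence $e^{(C+1)y}-1\ge ye^{Cy}\gtrsim T/\kappa$, and so $Z\gtrsim\kappa d\log(1+T/\kappa)$.

If $y\le1$, the same bound gives $Z\gtrsim dT$. If $y>1$, Theorem 2(a) gives $Z\gtrsim\min\{dT,\sigma d^{3/2}\sqrt{T/y}\}$. Substituting for $y$ yields $Z\gtrsim\min\{dT,(\kappa\sigma^2d^4T)^{1/3}\}$. □

## References

Agarwal, A., Dekel, O., & Xiao, L. (2010). Optimal algorithms for online convex optimization with multi-point bandit feedback. *Conference on Learning Theory*.

Akhavan, A., Chzhen, E., Pontil, M., & Tsybakov, A. B. (2024). Gradient-free optimization of highly smooth functions: Improved analysis and a new algorithm. *Journal of Machine Learning Research*, 25.

Akhavan, A., Pontil, M., & Tsybakov, A. B. (2020). Exploiting higher order smoothness in derivative-free optimization and continuous bandits. *Advances in Neural Information Processing Systems*, 33.

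Broder, J., & Rusmevichientong, P. (2012). Dynamic pricing under a general parametric choice model. *Operations Research*, 60(4), 965–980.

Charikar, M., Chen, K., & Farach-Colton, M. (2002). Finding frequent items in data streams. *International Colloquium on Automata, Languages and Programming*.

Chen, Q., Jasin, S., & Duenyas, I. (2016). Real-time dynamic pricing with minimal and flexible price adjustment. *Management Science*, 62(8).

Cheung, W. C., Simchi-Levi, D., & Wang, H. (2017). Dynamic pricing and demand learning with limited price experimentation. *Operations Research*, 65(6), 1722–1731.

Daniel, C. (1973). One-at-a-time plans. *Journal of the American Statistical Association*, 68.

Draper, N. R., & Stoneman, D. M. (1968). Factor changes and linear trends in eight-run two-level factorial designs. *Technometrics*, 10.

Hong, L. J., Li, C., & Luo, J. (2020). Finite-time regret analysis of Kiefer-Wolfowitz stochastic approximation algorithm and nonparametric multi-product dynamic pricing with unknown demand. *Naval Research Logistics*, 67(5), 368–379.

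Kakade, S. M., & Ng, A. Y. (2004). Online bounds for Bayesian algorithms. *Advances in Neural Information Processing Systems*, 17.

Keskin, N. B., Simchi-Levi, D., & Talwai, P. (2021). Dynamic pricing and demand learning on a large network of products: A PAC-Bayesian approach. arXiv:2111.00790.

Levy, D., Bergen, M., Dutta, S., & Venable, R. (1997). The magnitude of menu costs: Direct evidence from large U.S. supermarket chains. *Quarterly Journal of Economics*, 112(3).

Loginov, T., Dvinskikh, D., Tupitsa, N., Osmanov, O., Dorn, Y., & Gasnikov, A. (2026). Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517.

Miao, S., & Wang, Y. (2024). Demand balancing in primal-dual optimization for blind network revenue management. arXiv:2404.04467.

Mueller, J., Syrgkanis, V., & Taddy, M. (2019). Low-rank bandit methods for high-dimensional dynamic pricing. *Advances in Neural Information Processing Systems*, 32.

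Nemirovski, A. S., & Yudin, D. B. (1983). *Problem complexity and method efficiency in optimization*. Wiley.

O'Donnell, R. (2014). *Analysis of Boolean functions*. Cambridge University Press.

Perakis, G., & Singhvi, D. (2024). Dynamic pricing with unknown nonparametric demand and limited price changes. *Operations Research*, 72(6).

Polyak, B. T., & Tsybakov, A. B. (1990). Optimal order of accuracy of search algorithms in stochastic optimization. *Problems of Information Transmission*, 26(2).

Shamir, O. (2013). On the complexity of bandit and derivative-free stochastic convex optimization. *Conference on Learning Theory*.

Shamir, O. (2017). An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. *Journal of Machine Learning Research*, 18.

Simchi-Levi, D., & Xu, Y. (2019). Phase transitions and cyclic phenomena in bandits with switching constraints. *Advances in Neural Information Processing Systems*, 32.

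Simchi-Levi, D., Xu, Y., & Zhao, J. (2019). Blind network revenue management and bandits with knapsacks under limited switches. arXiv:1911.01067.

Spall, J. C. (1992). Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Transactions on Automatic Control*, 37(3), 332–341.

Watson, G. S. (1961). A study of the group screening method. *Technometrics*, 3.

Yang, X., Zhang, J., Hu, J.-Q., & Hu, J. (2024). Nonparametric multi-product dynamic pricing with demand learning via simultaneous price perturbation. *European Journal of Operational Research*. doi:10.1016/j.ejor.2024.06.017.

Zhu, H., He, T., & Tawarmalani, M. (2026). Optimal pricing under logit-based choice model. arXiv:2611.37009.
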